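\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Bit Complexity of Decentralized Strongly Convex Optimization with Compressible Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard guarantees for compressed decentralized optimization require total communication at least proportional to the dimension $p$. We study how many bits are needed when the objective is smooth and strongly convex with condition number $\kappa$ and its minimizer is compressible, while the local gradients may be dense and arbitrarily heterogeneous. If the minimizer is known to be $s$-sparse and to lie in the unit ball, a randomized method running on a spanning tree reaches accuracy $\eps$ in $O(\sqrt\kappa\log(1/\eps))$ iterations with $\tilde O(\kappa s)$ bits per link. For convex local functions, large $\kappa$ and $p\ge\kappa s$, every randomized protocol must send $\Omega(\kappa s)$ bits across every balanced cut of the network. More generally, for minimizers in the unit $\ell_q$ ball, large $\kappa$, small $\eps$ and sufficiently high dimension, the optimal cost per link on paths and rings is $\kappa^{\max\{1,q/(2-q)\}}\eps^{-2q/(2-q)}$. This holds up to logarithmic factors for $0<q\le1$, and up to an arbitrarily small power for $1<q<2$. We also show that the Euclidean tail a nearly sparse minimizer may have, before the cost becomes polynomial in $p$, is of order exactly $\eps/\sqrt\kappa$. The lower bounds place no restriction on local computation or on the encoding of messages.
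\end{abstract}

\section{Introduction}
We consider $n$ agents that exchange messages over a connected network in order to solve
\begin{equation}\label{problem}
\min_{x\in\RR^p}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where only agent $i$ knows $f_i$. The function $f$ is smooth and strongly convex, with condition number $\kappa$ and minimizer $x^*$. When $p$ is large, the number of transmitted bits is often the dominant cost.

A large literature lowers the cost of each message by compression. Compressing differences from a reference point makes gossip averaging converge linearly \cite{choco}. The same idea gives linearly convergent primal-dual methods \cite{lead} and methods for directed graphs \cite{cpp}. Liao, Li, Huang and Pu \cite{cgt} proved linear convergence of compressed gradient tracking (C-GT) for a class of compressors that includes Top-$k$ sparsification and its composition with quantization. The latter was the most economical choice in their experiments.

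Cheaper messages need not lower the total cost. For Top-$k$, the contraction parameter in \cite{cgt} is $k/p$, so the guaranteed total is still at least of order $p$. Some such dependence is unavoidable, because describing an arbitrary solution already takes order $p\log(1/\eps)$ bits \cite{tl,ka}. The benchmark for first-order methods in high dimension is $\tilde O(p\sqrt\kappa)$; see the discussion in \cite{bicolor}. It is known to be tight for restricted classes of algorithms that are given worst-case compressors \cite{hhy}.

Sparsification suggests a more hopeful question. Suppose that a few coordinates describe $x^*$ well. \emph{Can the agents pay for these coordinates instead of for $p$, and what is the price of each?} The support is unknown, and neither the local gradients nor the global gradient need be sparse.

Upper bounds with logarithmic dependence on the dimension are known in related settings. Gradient sketching is effective when the gradients have heavy coordinates \cite{sketchsgd,fetchsgd}. Norm-bounded linear models can be learned from identically distributed data with sublinear communication \cite{adfs}. The closest algorithmic results come from stochastic approximation. A non-accelerated method using random directional derivatives and an $\ell_1$ geometry is nearly dimension-free \cite{dgg}. Restarted mirror descent with hard thresholding recovers sparse solutions under state-dependent noise \cite{jkt}, and it has accelerated versions \cite{ijll}. We are not aware of earlier work that determines the joint dependence of the bit complexity on compressibility and $\kappa$.

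Our contributions are as follows.
\begin{itemize}
\item For sparse and nearly sparse minimizers in the unit ball, with the sparsity level $s$ known, we give a method using $\tilde O(\kappa s)$ bits per link. It takes $O(\sqrt\kappa\log(1/\eps))$ iterations, whatever $s$ and $p$ are (Theorem~\ref{thm:upper}).
\item If $\kappa$ and $p/s$ exceed an absolute constant, every protocol sends $\Omega(\min\{\kappa s,p\})$ bits across each balanced cut (Theorem~\ref{thm:sparse}). Thus, for $p\ge\kappa s$, acceleration reduces the number of iterations but cannot bring the number of bits below order $\kappa s$.
\item A Euclidean tail of size $\eps/(60\sqrt\kappa)$ is harmless. For large $\kappa$ and small $\eps$, a tail larger by an absolute constant factor can force $\Omega(p^{1/3})$ bits (Theorem~\ref{thm:tail}).
\item For minimizers in an $\ell_q$ ball of sufficiently high dimension, we determine the exponents of $\kappa$ and $1/\eps$ in the cost per link on paths and rings, for every $0<q<2$. The exponent of $\kappa$ has a transition at $q=1$ (Theorem~\ref{thm:law}).
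\end{itemize}

The algorithm combines the ideas of \cite{dgg,jkt,ijll} with the accelerated scheme of \cite{lan} and the modular quantization of \cite{moniqua}. A mixed proximal function keeps its iteration count independent of $s$ and $p$. The lower bounds are the main new part. The first adapts information-theoretic arguments for set intersection \cite{bjks,gw,ack}. The others embed problems that separate quantum from classical complexity \cite{kr,bs} into quadratic programs with compressible minimizers. Encoding a matrix product as a linear system is an idea from \cite{hhl}, and the communication cost of regression is studied from the quantum viewpoint in \cite{ms}.

Section~\ref{sec:form} states the model. Sections~\ref{sec:alg} and~\ref{sec:conv} present the algorithm and its analysis. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:concl} concludes. Proofs are in the Appendix.

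\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\norm{x}_q=(\sum_j|x_j|^q)^{1/q}$. A vector is $s$-sparse if it has at most $s$ nonzero entries. The map $\mathrm{Top}_s$ keeps the $s$ entries of largest magnitude, with ties broken by index. The symbol $\tilde O$ hides powers of $\log(n\kappa p/\eps)$. Throughout, $n,p\ge2$ and $1\le s\le p$.

\section{Problem Formulation}\label{sec:form}
\subsection{Preliminaries}
\begin{assumption}\label{as:graph}
The communication graph is fixed, undirected and connected. Its diameter is $D$.
\end{assumption}
\begin{assumption}\label{as:f}
Each $f_i$ is convex with $L$-Lipschitz gradient, and $f$ is $\mu$-strongly convex. The agents know $L$ and $\mu$, and $\kappa=L/\mu$.
\end{assumption}

Assumption~\ref{as:f} covers the setting of \cite{cgt}, where every local function is strongly convex. We will indicate which lower bounds hold even if every $f_i$ is $\mu$-strongly convex.

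\subsection{Communication Protocols}
A protocol may depend on the graph and on the parameters of the problem class. It has a fixed schedule of transmissions between neighbors, so that silence carries no information. Each transmission is a nonempty bit string. It may be any measurable function of the sender's entire local objective, its past messages and random coins. Shared coins are allowed, although our algorithm does not need them.

A protocol \emph{solves} a class of problems to accuracy $\eps$ if, on each problem in the class, with probability at least $9/10$ all agents output points within distance $\eps$ of $x^*$. Bits are counted in the worst case.

A cut of the graph is \emph{balanced} if each side has at least $n/3$ agents. If $\mathsf C$ bits cross a cut, two players, Alice and Bob, can simulate its sides with $2\mathsf C$ bits. The factor two pays for marking the ends of messages. Paths and rings have balanced cuts of at most two edges, so on these graphs a cut bound is also a bound for the busiest link.

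\subsection{Compressible Solutions}
Two standard models of compressibility are sparsity and membership in an $\ell_q$ ball with $q<2$ \cite{cdd}. The following condition lets us treat both.
\begin{definition}\label{def:comp}
A vector $x$ is $(s,\tau)$-compressible if $x=x^\sharp+u+v$, where $x^\sharp$ is $s$-sparse and
\begin{equation}\label{eq:comp}
\norm{u}_1/\sqrt s+\sqrt\kappa\,\norm{v}\le\tau .
\end{equation}
\end{definition}
\begin{assumption}\label{as:x}
The minimizer satisfies $\norm{x^*}\le1$ and is $(s,\eps/60)$-compressible.
\end{assumption}
\begin{remark}
Any known bound on $\norm{x^*}$ can be scaled to one. Assumption~\ref{as:x} concerns the unconstrained minimizer of a smooth function. Sparsity produced by a constraint or a nonsmooth penalty is not covered.
\end{remark}

\section{A Sketched Accelerated Algorithm}\label{sec:alg}
Fix a breadth-first spanning tree of the network. Set
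\begin{gather*}
r=2\lceil\ln p\rceil,\qquad r'=\frac r{r-1},\qquad T=\lceil84\sqrt\kappa\rceil,\\
m=12sr^2T,\qquad N=\lceil\log_2(8/\eps)\rceil,\\
b=\lceil\log_2(nmNT^3)\rceil,\quad a_k=\frac k{2L},\quad h_t=\frac{\mu2^{-t}}{8\sqrt m},
\end{gather*}
and define the proximal function
\begin{equation}\label{eq:psi}
\psi(x)=\frac12\norm{x}^2+\frac1{2s}\norm{x}_{r'}^2 .
\end{equation}
The operator $\mathrm{Round}$ rounds each entry, randomly and without bias, to one of the two neighboring integers. Every agent executes Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Sketched Accelerated Gradient Method}\label{alg}
\textbf{Input:} $L,\mu,s,\eps$, and $c^0=0$.\quad\textbf{Output:} $c^N$.
\begin{algorithmic}[1]
\For{$t=0,\dots,N-1$}
\State $x^0=z^0=c^t$, \ $G^0=0$
\For{$k=0,\dots,T-1$}
\State $\theta=2/(k+2)$, \ $y^k=(1-\theta)x^k+\theta z^k$
\State $G^{k+1}=G^k+a_{k+1}\,\textsc{Comm}(y^k,h_t)$
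\State $z^{k+1}=\arg\min_z\{\ip{G^{k+1}}{z}+\psi(z-c^t)\}$
\State $x^{k+1}=(1-\theta)x^k+\theta z^{k+1}$
\EndFor
\State $c^{t+1}=\mathrm{Top}_{2s}(x^T)$
\EndFor
\Procedure{Comm}{$y,h$}
\State The root broadcasts a fresh seed for $S\in\{\pm1\}^{m\times p}$, whose entries are uniform and $2r$-wise independent.
\State Agent $i$ computes $\zeta_i=\mathrm{Round}(S\nabla f_i(y)/h)$.
\State The $\zeta_i$ are added modulo $2^b$ along the tree.
\State The root broadcasts the sum $\zeta$, represented with entries in $[-2^{b-1},2^{b-1})$.
\State \textbf{return} $\hat g=hS^\top\zeta/(nm)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

All agents receive the same $S$ and $\zeta$, so their iterates coincide. The seed is a random polynomial of degree less than $2r$ over a binary field with at least $mp$ elements. One bit of each of its values gives an entry of $S$. The seed has $2r\lceil\log_2(mp)\rceil=O(mb)$ bits.

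Because the sketch is linear, its error scales with $\nabla f(y)$, however large the local gradients are. Modular addition ensures that their size does not affect the message length either. These two properties take the place of gradient tracking and difference compression in C-GT.

\begin{remark}
In the Euclidean norm, the sketch has relative variance about $p/m$, so it is a poor compressor by the criterion of \cite{cgt}. In the $\ell_r$ norm its mean squared error, relative to $\norm{\nabla f(y)}^2$, is only $O(r/m)$. The second term of \eqref{eq:psi} lets the analysis use this smaller quantity. The first term preserves acceleration in the Euclidean geometry.
\end{remark}

\section{Convergence Analysis}\label{sec:conv}
We first analyze the \emph{ideal run}, in which $\zeta=\sum_i\zeta_i$ is not reduced modulo $2^b$. We then show that the actual run is unlikely to differ from it.

\begin{lemma}\label{lem:noise}
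Fix $y$ and let $g=\nabla f(y)$. In the ideal run, the error $\xi=\hat g-g$ satisfies
\[
\EE\xi=0,\qquad \EE\norm{\xi}_r^2\le6\big(r\norm{g}^2/m+h^2\big).
\]
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{pf:noise}. \end{IEEEproof}

Let $\Omega_t=(\EE\norm{c^t-x^*}^2)^{1/2}$. The next lemma gives the linear rate and bounds the gradients that are encoded.

\begin{lemma}\label{lem:stage}
Under Assumptions~\ref{as:f} and~\ref{as:x}, the ideal run satisfies
\[
\Omega_t\le2^{-t}+7\eps/60,\qquad 0\le t\le N .
\]
In every iteration $k$ of every stage $t<N$,
\[
\EE\norm{\nabla f(y^k)}^2\le4L\mu T^24^{-t}.
\]
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{pf:stage}. \end{IEEEproof}

\subsection{Main Upper Bound}
\begin{theorem}\label{thm:upper}
Let $0<\eps\le1/2$. Algorithm~\ref{alg} solves the problems satisfying Assumptions~\ref{as:graph}--\ref{as:x} to accuracy $\eps$. It uses $O(\sqrt\kappa\log(1/\eps))$ gradient evaluations per agent and $O(D\sqrt\kappa\log(1/\eps))$ communication rounds. The number of bits sent over any link is
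\[
O\Big(\kappa s\,\log^2p\,\cdot\,\log\big(n\kappa p\log\tfrac8\eps\big)\cdot\log\tfrac1\eps\Big).
\]
\end{theorem}
\begin{IEEEproof} See Appendix~\ref{pf:upper}. \end{IEEEproof}

\begin{remark}
The numbers of gradient evaluations and rounds have the same order as for the uncompressed accelerated method on a spanning tree \cite{scaman}. The proof uses smoothness and convexity only of $f$. The local functions need only be differentiable.
\end{remark}

\section{Lower Bounds}\label{sec:lower}
We exhibit two obstacles. The first is finding the support of the solution. The second is the effect of its small coordinates on its large ones.

\subsection{Locating the Support}
\begin{lemma}\label{lem:search}
Let $\ell\ge2$. Alice and Bob hold $X,Y\in\{0,1\}^{s\ell}$, divided into $s$ blocks of length $\ell$. Each block $\nu$ has exactly one position $U_\nu$ at which both strings equal one. Suppose that the transcript of a randomized protocol determines guesses $\hat U_1,\dots,\hat U_s$, and that on every such input the expected fraction of wrong guesses is at most $1/5$. Then the protocol uses at least $s(\ell-1)/800$ bits.
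\end{lemma}
\begin{IEEEproof} See Appendix~\ref{pf:search}. \end{IEEEproof}

This search problem can be written as a least-squares problem with condition number $O(\ell)$ and an $s$-sparse solution.

\begin{theorem}\label{thm:sparse}
There are absolute constants $C,c>0$ such that the following holds. Let $\min\{\kappa,p/s\}\ge C$ and $0<\eps\le1/6$. Consider either of these classes of problems satisfying Assumptions~\ref{as:graph}--\ref{as:x}:
\begin{itemize}
\item[(a)] those in which $x^*$ has exactly $s$ nonzero entries, each equal to $6\eps/\sqrt s$;
\item[(b)] those in which every $f_i$ is $\mu$-strongly convex.
\end{itemize}
Any protocol that solves the class to accuracy $\eps$ sends at least $c\min\{\kappa s,p\}$ bits across every balanced cut.
\end{theorem}
\begin{IEEEproof} See Appendix~\ref{pf:sparse}. \end{IEEEproof}

\begin{remark}
For large $\kappa$ and $p\ge\kappa s$, Theorem~\ref{thm:upper} is therefore optimal up to logarithmic factors on paths and rings. The solution in (a) can be written down with $O(s\log p)$ bits. Finding it costs order $\kappa$ bits for each nonzero entry.
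\end{remark}

\subsection{The Effect of the Tail}
Let $u$ be a vector and $M_2,\dots,M_J$ matrices, all of norm at most one, such that $\phi=M_J\cdots M_2u$ is a scalar. Alice knows $u$ and the matrices of odd index, and Bob knows the others. We call this a \emph{chain} of length $J$. Its \emph{size} is the sum of the dimensions of $u,M_2u,\dots,\phi$.

\begin{lemma}\label{lem:chain}
Let $0<\delta\le1$, $K=800J^2/\delta^2$, $\kappa\ge K$ and $\eps>0$. Fix a balanced cut and a chain of length $J$ and size at most $p$. Without communicating, Alice and Bob can assign $L$-smooth, $\mu$-strongly convex quadratics to their respective sides so that
\begin{equation}\label{eq:chain}
\norm{x^*}\le K\eps,\qquad \norm{(x_2^*,\dots,x_p^*)}\le K\eps/\sqrt\kappa ,
\end{equation}
and any point within distance $\eps$ of $x^*$ determines $\phi$ with error less than $\delta/2$.
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{pf:chain}. \end{IEEEproof}

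\begin{theorem}\label{thm:tail}
Let $K=7200$, $\kappa\ge K$ and $0<\eps\le1/K$. Consider the problems satisfying Assumptions~\ref{as:graph} and~\ref{as:f} in which every $f_i$ is $\mu$-strongly convex, $\norm{x^*}\le1$, and $x^*$ is within Euclidean distance $\gamma\eps/\sqrt\kappa$ of a $1$-sparse vector.
\begin{itemize}
\item[(a)] If $\gamma\le1/60$, they can be solved to accuracy $\eps$ with $\tilde O(\kappa)$ bits per link.
\item[(b)] If $\gamma\ge K$, any protocol that solves them to accuracy $\eps$ sends $\Omega(p^{1/3})$ bits across every balanced cut.
\end{itemize}
\end{theorem}
\begin{IEEEproof} See Appendix~\ref{pf:tail}. \end{IEEEproof}

\begin{remark}
Consequently, no protocol with polylogarithmic dependence on $p$ can replace the weight $\sqrt\kappa$ in \eqref{eq:comp} by $o(\sqrt\kappa)$, whatever its dependence on $\kappa$ and $\eps$. In the hard instances, even the position of the large coordinate is known.
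\end{remark}

\subsection{The Complexity on $\ell_q$ Balls}
The first obstacle determines the complexity for $q\le1$, and the second determines it for $q>1$.

\begin{theorem}\label{thm:law}
Fix $0<q<2$ and $0<\eta<1$. Let $0<\eps\le1/6$ and
\[
M=\kappa^{\max\{1,\ q/(2-q)\}}\ \eps^{-2q/(2-q)} .
\]
Consider solving, to accuracy $\eps$, the problems that satisfy Assumptions~\ref{as:graph} and~\ref{as:f} and $\norm{x^*}_q\le1$. The following hold, with constants depending only on $q$ and $\eta$.
\begin{itemize}
\item[(a)] For a suitable $s$, Algorithm~\ref{alg} solves them with $\tilde O(M)$ bits per link.
\item[(b)] If $q\le1$, $\kappa\ge C$ and $p\ge M$, any protocol sends at least $cM$ bits across every balanced cut.
\item[(c)] If $q\ge1$, $\kappa\ge C$, $\eps\le1/C$ and $p\ge M^{257}$, any protocol sends at least $cM^{1-\eta}$ bits across every balanced cut. This remains true when every $f_i$ is $\mu$-strongly convex.
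\end{itemize}
\end{theorem}
\begin{IEEEproof} See Appendix~\ref{pf:law}. \end{IEEEproof}

\begin{remark}
The exponent $257$ comes from a published lifting theorem. It does not spoil the comparison of (a) and (c), because (a) depends on $p$ only through logarithms.
\end{remark}

\section{Conclusions}\label{sec:concl}
Compressibility of the minimizer alone reduces the dependence of communication on the dimension from linear to polylogarithmic, and the accelerated iteration count can be kept. In high dimension, the price is a factor $\kappa$ per relevant coordinate for sparse solutions and for $\ell_q$ balls with $q\le1$. It grows to $\kappa^{q/(2-q)}$ for $1<q<2$. On paths and rings, no protocol improves these exponents.

Several questions remain open. Our bounds for sparse solutions do not match when $p$ is much smaller than $\kappa s$. They do not determine the optimal load per link on networks whose balanced cuts are all wide. Finally, Theorems~\ref{thm:sparse}(a) and~\ref{thm:law}(b) use local functions that are convex but not strongly convex. We do not know whether the factor $\kappa$ is needed for exactly sparse solutions, or for $q<1$, when every $f_i$ is $\mu$-strongly convex.

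\appendix

\subsection{Supplementary Lemmas}
We use the following published results. Bounded error means error probability at most $1/3$.

\begin{lemma}[\cite{bcl}]\label{lem:bcl}
For $1<r'\le2$, the function $\frac12\norm{\cdot}_{r'}^2$ is $(r'-1)$-strongly convex with respect to $\norm{\cdot}_{r'}$.
\end{lemma}

\begin{lemma}[\cite{bjks}]\label{lem:hell}
Let $\mathsf h(P,Q)=2^{-1/2}\norm{\sqrt P-\sqrt Q}$ be the Hellinger distance, and measure information in bits.
\begin{itemize}
\item[(i)] If $Z$ is a uniform bit and $\Pi$ has law $P_Z$, then $I(Z;\Pi)\ge\mathsf h^2(P_0,P_1)$.
\item[(ii)] The transcript laws of a private-coin two-party protocol satisfy $\mathsf h(P_{x,y},P_{x',y'})=\mathsf h(P_{x,y'},P_{x',y})$.
\item[(iii)] Total variation distance is at most $\sqrt2\,\mathsf h$.
\end{itemize}
\end{lemma}

\begin{lemma}[\cite{kr}]\label{lem:vsp}
Let $d$ be even. Alice holds a unit vector $u\in\RR^d$, and Bob holds a subspace $F$ of dimension $d/2$. Distinguishing $u\in F$ from $u\in F^\perp$ with bounded error requires $\Omega(d^{1/3})$ bits.
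\end{lemma}

\begin{lemma}[\cite{bs}]\label{lem:forr}
Fix $k\ge2$. Let $d$ be a power of two, $H$ the orthogonal $d\times d$ Walsh--Hadamard matrix, and $u_0=\mathbf1/\sqrt d$. For diagonal sign matrices $Z_1,\dots,Z_k$, put
\[
\phi=u_0^\top Z_kHZ_{k-1}\cdots HZ_1u_0 .
\]
Distinguishing $\phi\ge2^{-5k}$ from $|\phi|\le2^{-5k-1}$ with bounded error requires $\Omega_k(d^{1-1/k}/\mathrm{polylog}\,d)$ randomized queries to the $kd$ signs.
\end{lemma}

\begin{lemma}[\cite{gpw}]\label{lem:lift}
Let $\mathcal F$ be a partial Boolean function of $e$ signs, and let $W=e^{256}$. Alice holds $\alpha\in\{1,\dots,W\}^e$, and Bob holds $\beta\in\{\pm1\}^{e\times W}$. The bounded-error communication complexity of $\mathcal F(\beta_{1,\alpha_1},\dots,\beta_{e,\alpha_e})$ is $\Theta(\log e)$ times the bounded-error randomized query complexity of $\mathcal F$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:noise}}\label{pf:noise}
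Let $o_i\in[-1,1]^m$ be the rounding error of agent $i$. Then $\xi=\xi'+\xi''$, where
\[
\xi'=\Big(\frac{S^\top S}m-I\Big)g,\qquad \xi''=\frac h{nm}S^\top\sum_i o_i .
\]
Pairwise independence gives $\EE\xi'=0$, and unbiased rounding gives $\EE[\xi''\mid S]=0$. Since $p^{2/r}\le\mathrm e$ and $\norm{\xi''}_\infty\le h$, we have $\norm{\xi''}_r^2\le\mathrm eh^2$.

Next,
\[
\xi_j'=\frac1m\sum_{l=1}^m\sum_{j'\ne j}S_{lj}S_{lj'}g_{j'} .
\]
Because $r$ is even, $|\xi'_j|^r$ is a polynomial of degree at most $2r$ in $S$. Its expectation is therefore the same as for fully independent signs. In that case the products $S_{lj}S_{lj'}$ in the sum are independent uniform signs, and Khintchine's inequality gives $\EE|\xi'_j|^r\le(r\norm g^2/m)^{r/2}$. By Jensen's inequality,
\[
\EE\norm{\xi'}_r^2\le p^{2/r}r\norm g^2/m\le\mathrm e\,r\norm g^2/m .
\]
The claim follows from $\norm\xi_r^2\le2\norm{\xi'}_r^2+2\norm{\xi''}_r^2$.

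\subsection{Proof of Lemma~\ref{lem:stage}}\label{pf:stage}
\subsubsection{The comparison point}
Put $\tau=\eps/60$ and decompose $x^*$ as in Definition~\ref{def:comp}. Move the $s$ largest entries of $u$ into $x^\sharp$. The remaining entries have magnitude at most $1/s$ times the original $\norm u_1$, so their Euclidean norm is at most $1/\sqrt s$ times the original $\norm u_1$. Now $x^\sharp$ is $2s$-sparse, and
\begin{equation}\label{eq:dec}
\norm u_1\le\tau\sqrt s,\quad \norm u+\norm v\le\tau,\quad \kappa\norm v^2\le\tau^2 .
\end{equation}
Let $w=x^\sharp+u$, $f^*=f(x^*)$ and $\Delta=f(w)-f^*$. Smoothness gives $\Delta\le L\norm v^2/2$.

Fix a stage $t$, and write $c=c^t$, $h=h_t$ and $R=\norm{c-x^*}+\tau$. Both $\norm{w-c}$ and $\norm{x^\sharp-c}$ are at most $R$. Since $x^\sharp-c$ is $4s$-sparse,
\[
\norm{w-c}_{r'}\le\norm{w-c}_1\le2\sqrt sR+\sqrt s\,\tau\le3\sqrt sR .
\]
Hence
\begin{equation}\label{eq:init}
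\EE\psi(w-c)\le5\,\EE R^2\le5(\Omega_t+\tau)^2 .
\end{equation}

\subsubsection{One iteration}
Let $V$ be the Bregman divergence of $\psi(\cdot-c)$. By Lemma~\ref{lem:bcl} and $r'-1\ge1/r$,
\begin{equation}\label{eq:V}
V(z',z)\ge\frac12\norm{z'-z}^2+\frac1{2sr}\norm{z'-z}_{r'}^2 .
\end{equation}
Define $A_k=\sum_{j\le k}a_j=k(k+1)/(4L)$ and
\[
\Phi_k=A_k\big(f(x^k)-f^*\big)+V(w,z^k).
\]
We drop the index $k$ and mark the next iterates by $+$. Write $a=a_{k+1}$, $A=A_k$, $A^+=A+a$, $g=\nabla f(y)$ and $d=z^+-z$. Then $\theta=a/A^+$ and $La^2\le A^+$.

Since $x^+-y=\theta d$, smoothness gives
\[
A^+f(x^+)\le A^+f(y)+a\ip gd+\tfrac12\norm d^2 .
\]
Since $A^+y=Ax+az$, convexity gives
\[
A^+f(y)\le Af(x)+af(w)+a\ip g{z-w}.
\]
The update satisfies $a\hat g=\nabla\psi(z-c)-\nabla\psi(z^+-c)$, and so
\[
a\ip{\hat g}{z^+-w}=V(w,z)-V(w,z^+)-V(z^+,z).
\]
Combine these three relations with $g=\hat g-\xi$ and \eqref{eq:V}. By H\"older's and Young's inequalities,
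\begin{align}
\Phi_{k+1}&\le\Phi_k+a\Delta-a\ip\xi{z-w}-a\ip\xi d-\frac{\norm d_{r'}^2}{2sr}\nonumber\\
&\le\Phi_k+a\Delta-a\ip\xi{z-w}+\frac{sra^2}2\norm\xi_r^2 .\label{eq:step}
\end{align}

\subsubsection{The size of the gradient}
Let $\bar x=(1-\theta)x+\theta w$. Then $\norm g\le\norm{\nabla f(\bar x)}+L\theta\norm{z-w}$. Also,
\[
\norm{\nabla f(\bar x)}^2\le2L\big(f(\bar x)-f^*\big)\le\frac{2L}{A^+}\big[A(f(x)-f^*)+a\Delta\big].
\]
Using $aL\theta=La^2/A^+\le1$ and \eqref{eq:V}, we obtain
\begin{align}
a^2\norm g^2&\le4\big[A(f(x)-f^*)+a\Delta\big]+2\norm{z-w}^2\nonumber\\
&\le4(\Phi_k+a\Delta).\label{eq:grad}
\end{align}
Take expectations in \eqref{eq:step}, applying Lemma~\ref{lem:noise} conditionally on the past. With \eqref{eq:grad} and $m=12sr^2T$, this gives
\[
\EE\Phi_{k+1}\le\Big(1+\frac1T\Big)(\EE\Phi_k+a_{k+1}\Delta)+3sr\,a_{k+1}^2h^2 .
\]
We have $\Phi_0=\psi(w-c)$ and $\sum_{k\le T}a_k^2\le TA_T/(2L)$. Therefore $\EE\Phi_T$, and each $\EE\Phi_k+a_{k+1}\Delta$ with $k<T$, is at most
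\[
\bar\Phi=\mathrm e\Big[\EE\psi(w-c)+A_T\Delta+\frac{3srTA_Th^2}{2L}\Big].
\]
By \eqref{eq:dec}, \eqref{eq:init} and the choices of $T$ and $h$,
\begin{align*}
\frac{2\bar\Phi}{\mu A_T}
&\le\frac{110\kappa}{T^2}(\Omega_t+\tau)^2+3\tau^2+\frac{mh^2}{\mu^2}\\
&\le\frac{(\Omega_t+\tau)^2}{64}+3\tau^2+\frac{4^{-t}}{64}\le\omega_t^2,
\end{align*}
where $\omega_t=\Omega_t/8+2\tau+2^{-t}/8$.

\subsubsection{Restarting}
Strong convexity gives $\EE\norm{x^T-x^*}^2\le\omega_t^2$. Since $c^{t+1}$ is a nearest $2s$-sparse vector to $x^T$,
\[
\norm{c^{t+1}-x^T}\le\norm{x^\sharp-x^T}\le\norm{x^T-x^*}+\tau .
\]
Consequently,
\[
\Omega_{t+1}\le2\omega_t+\tau=\Omega_t/4+5\tau+2^{-t}/4 .
\]
As $\Omega_0\le1$, induction yields $\Omega_t\le2^{-t}+7\tau$.

For $t<N$ we have $2^{-t}>\eps/8>7\tau$. Thus $\Omega_t\le2\cdot2^{-t}$ and $\omega_t\le2^{-t}$. Finally, \eqref{eq:grad}, $a\ge1/(2L)$ and $A_T\le T^2/(2L)$ give
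\[
\EE\norm g^2\le16L^2\bar\Phi\le8L^2\mu A_T4^{-t}\le4L\mu T^24^{-t}.
\]

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}
Lemma~\ref{lem:stage} gives $\Omega_N\le\eps/4$. By Markov's inequality, the ideal run has error larger than $\eps$ with probability at most $1/16$.

In the ideal run, $\zeta=(n/h_t)Sg+\sum_io_i$. Since $\EE\norm{Sg}^2=m\EE\norm g^2$, Lemma~\ref{lem:stage} yields
\[
\EE\norm\zeta^2\le2n^2m\big(256\kappa T^2m+1\big)\le514\,n^2m^2\kappa T^2 .
\]
There are $NT$ calls to \textsc{Comm}, and $2^b\ge nmNT^3$. The probability that $\norm\zeta_\infty\ge2^{b-1}$ in some call is therefore at most
\[
NT\cdot\frac{2056\,n^2m^2\kappa T^2}{(nmNT^3)^2}\le\frac{2056\,\kappa}{T^3}<\frac1{100}.
\]
Outside this event, the actual and ideal runs with the same coins coincide. The total failure probability is below $1/10$.

Each call takes one gradient per agent, $O(D)$ rounds and $O(mb)$ bits per tree link. Multiplying by $NT$ gives the stated costs.

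\subsection{Proof of Lemma~\ref{lem:search}}\label{pf:search}
Extend the protocol to inputs that violate the promise, stopping it when its bit budget is exhausted. Draw the inputs as follows. The positions $U_\nu$ are independent and uniform in their blocks, and $X=Y=1$ there. Each position $j$ also receives an independent uniform label $\Theta_j\in\{\mathrm A,\mathrm B\}$. At every other position, the player named by the label gets a uniform bit and the other player gets zero.

Let $\Pi$ be the transcript and $\mathcal R$ the shared coins. Given $(U,\Theta,\mathcal R)$, the pairs $(X_i,Y_i)$ are independent. The length of the protocol is thus at least
\begin{align}
I(\Pi;X,Y\mid U,\Theta,\mathcal R)&\ge\sum_iI(\Pi;X_i,Y_i\mid U,\Theta,\mathcal R)\nonumber\\
&=s(\ell-1)\,\EE\,I_{\nu ij}.\label{eq:info}
\end{align}
Here $\nu$ is a uniform block, $(i,j)$ is a uniform ordered pair of distinct positions in it, and
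\[
I_{\nu ij}=I(\Pi;X_i,Y_i\mid U_{-\nu},\Theta,\mathcal R,\ U_\nu=j).
\]

Fix $\nu,i,j$, and condition on $U_{-\nu}$, on $\mathcal R$ and on the labels outside $\{i,j\}$. For $U_\nu\in\{i,j\}$, the players can sample their bits outside $\{i,j\}$ privately, from laws that do not depend on $U_\nu$. This gives a private-coin protocol with two-bit inputs $x=X_iX_j$ and $y=Y_iY_j$. Let $P_{x,y}$ be its transcript law. Expectations below also average over the conditioning.

Averaging over $\Theta_i$ and using Lemma~\ref{lem:hell}(i), the triangle inequality and Lemma~\ref{lem:hell}(ii), we get
\begin{align*}
\EE I_{\nu ij}&\ge\tfrac12\EE\big[\mathsf h^2(P_{01,01},P_{11,01})+\mathsf h^2(P_{01,01},P_{01,11})\big]\\
&\ge\tfrac14\EE\,\mathsf h^2(P_{11,01},P_{01,11})\\
&=\tfrac14\EE\,\mathsf h^2(P_{01,01},P_{11,11}).
\end{align*}
Exchanging $i$ and $j$ gives the same bound with $P_{10,10}$ in place of $P_{01,01}$. Average the two bounds and apply the triangle inequality again:
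\begin{equation}\label{eq:hell}
\EE I_{\nu ij}\ge\tfrac1{16}\EE\,\mathsf h^2(P_{01,01},P_{10,10}).
\end{equation}

Given $U_\nu=j$, the event $X_i=Y_i=0$ has probability $1/2$. Conditioning on it at most doubles the average error probability. Hence, on average, $\hat U_\nu=j$ with probability at least $3/5$ under $P_{01,01}$. By symmetry, it has average probability at most $2/5$ under $P_{10,10}$. The expected total variation distance is thus at least $1/5$. Lemma~\ref{lem:hell}(iii) and Jensen's inequality give $\EE\,\mathsf h^2(P_{01,01},P_{10,10})\ge1/50$. Substituting in \eqref{eq:hell} and \eqref{eq:info} proves the lemma.

\subsection{Proof of Theorem~\ref{thm:sparse}}\label{pf:sparse}
Let
\[
\ell=\big\lfloor\min\{\kappa/(2\cdot10^6),\ p/s\}\big\rfloor,\qquad \alpha=6\eps/\sqrt s .
\]
Take inputs $X,Y$ as in Lemma~\ref{lem:search}, and pad them with zeros to length $p$. Let $\mathbf1_\nu$ be the indicator of block $\nu$. The agents on Alice's side of the cut receive
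\[
F_X(x)=\frac L4\Big[\frac1\ell\sum_{\nu=1}^s\big(\ip{\mathbf1_\nu}x-\alpha\big)^2+\sum_{j:X_j=0}x_j^2\Big],
\]
and those on Bob's side receive $F_Y$. Each Hessian is $L/2$ times a sum of two orthogonal projections, so these functions are convex and $L$-smooth. Their network average $F$ vanishes at the vector $x^\circ$ that equals $\alpha$ at $U_1,\dots,U_s$ and zero elsewhere. Note that $\norm{x^\circ}=6\eps\le1$.

For $d\in\RR^p$, let $d'$ be $d$ with the entries $U_\nu$ set to zero, and put
\[
\mathcal Q(d)=\frac1\ell\sum_\nu\ip{\mathbf1_\nu}d^2+\norm{d'}^2 .
\]
Every coordinate other than the $U_\nu$ is penalized by at least one side, hence by at least $n/3$ agents. So $d^\top\nabla^2F\,d\ge(L/6)\mathcal Q(d)$. Also, $d_{U_\nu}=\ip{\mathbf1_\nu}d-\ip{\mathbf1_\nu}{d'}$, and the Cauchy--Schwarz inequality gives $\norm d^2\le2\ell\,\mathcal Q(d)$. Therefore
\begin{equation}\label{eq:hess}
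d^\top\nabla^2F\,d\ge\max\Big\{\frac L6\norm{d'}^2,\ \frac L{12\ell}\norm d^2\Big\}.
\end{equation}

\subsubsection{Instances for class (a)}
Since $12\ell\le\kappa$, \eqref{eq:hess} shows that $F$ is $\mu$-strongly convex. Its minimizer is $x^\circ$, so the instance belongs to class (a).

\subsubsection{Instances for class (b)}
Replace $F_X$ by $\frac12F_X+\frac\mu2\norm\cdot^2$, and likewise $F_Y$. These functions are $L$-smooth and $\mu$-strongly convex. Let $x^*$ be the new minimizer and $d=x^*-x^\circ$. Comparing the objective values at $x^*$ and $x^\circ$ gives
\[
\norm{x^*}\le\norm{x^\circ},\qquad d^\top\nabla^2F\,d\le2\mu\norm{x^\circ}^2 .
\]
The padding coordinates of $x^*$ are zero, so $d'$ is $s\ell$-sparse. By \eqref{eq:hess},
\[
\frac{\norm{d'}_1}{\sqrt s}\le6\eps\sqrt{\frac{12\ell}\kappa}\le\frac\eps{60},\qquad
\norm d\le6\eps\sqrt{\frac{24\ell}\kappa}\le\frac\eps5 .
\]
As $x^*-d'$ is $s$-sparse, the instance belongs to class (b).

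\subsubsection{Recovering the intersections}
In both cases a successful output $\hat x$ satisfies $\norm{\hat x-x^\circ}\le6\eps/5=\alpha\sqrt s/5$. Alice takes the output of one of her agents and announces a position $\hat U_\nu$ of its largest entry in each block. A wrong guess contributes at least $\alpha^2/2$ to $\norm{\hat x-x^\circ}^2$. The expected fraction of wrong guesses is thus at most $2/25+1/10<1/5$.

If $\mathsf C$ bits cross the cut, Lemma~\ref{lem:search} gives
\[
2\mathsf C+s\lceil\log_2\ell\rceil\ge s(\ell-1)/800 .
\]
When the constant $C$ is large enough, this yields $\mathsf C=\Omega(s\ell)=\Omega(\min\{\kappa s,p\})$.

\subsection{Proof of Lemma~\ref{lem:chain}}\label{pf:chain}
Set
\[
\Lambda=\frac{\delta\sqrt\kappa}{28J}\ge1,\qquad \sigma=\frac{4\eps}{\delta\Lambda}.
\]
Write $x=(x_1,w_1,\dots,w_{J-1})$, followed by padding coordinates. The block $w_j$ has the dimension of the $j$th vector of the chain. Put $w_J=x_1/\Lambda$, and define the residuals
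\[
\varrho_1=w_1-\sigma u,\qquad \varrho_j=w_j-M_jw_{j-1}\quad(2\le j\le J).
\]
Alice's agents receive
\[
\frac L8\sum_{j\ \mathrm{odd}}\norm{\varrho_j}^2+\frac\mu2\norm x^2 ,
\]
and Bob's agents receive the corresponding function with even $j$. Residuals of the same parity involve disjoint variables, and the linear part of each has norm at most $\sqrt2$. Each local function is therefore $\mu$-strongly convex, with smoothness constant at most $L/2+\mu\le L$.

Let $x^\circ$ be the point with zero residuals and zero padding. Then $\norm{w_j^\circ}\le\sigma$, $w_J^\circ=\sigma\phi$ and $\norm{x^\circ}\le\sqrt J\Lambda\sigma$. Since the cut is balanced, $f(x^*)\le f(x^\circ)$ implies
\[
\frac L{24}\sum_j\norm{\varrho_j(x^*)}^2+\frac\mu2\norm{x^*}^2\le\frac\mu2\norm{x^\circ}^2 .
\]
In particular, $\norm{x^*}\le4\sqrt J\eps/\delta\le K\eps$. As $\norm{M_j}\le1$, for every $j$ we also have
\begin{equation}\label{eq:dev}
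\norm{w_j^*-w_j^\circ}\le\sum_{i\le j}\norm{\varrho_i(x^*)}\le J\Lambda\sigma\sqrt{\frac{12}\kappa}\le\frac{\delta\sigma}8 .
\end{equation}
The padding of $x^*$ is zero, and hence
\[
\norm{(x_2^*,\dots,x_p^*)}\le\frac98\sqrt J\sigma=\frac{126J^{3/2}\eps}{\delta^2\sqrt\kappa}\le\frac{K\eps}{\sqrt\kappa}.
\]
Finally, if $\norm{\hat x-x^*}\le\eps$, then \eqref{eq:dev} with $j=J$ gives
\[
\Big|\frac{\hat x_1}{\Lambda\sigma}-\phi\Big|\le\frac\delta4+\frac\delta8<\frac\delta2 .
\]

\subsection{Proof of Theorem~\ref{thm:tail}}\label{pf:tail}
Part (a) is Theorem~\ref{thm:upper} with $s=1$ and $u=0$.

For (b), let $d$ be the largest even integer with $2d+1\le p$, and take an instance $(u,F)$ of Lemma~\ref{lem:vsp}. Let $M_2$ be the orthogonal projection onto $F$, and let $M_3=u^\top$. This chain has $\phi=1$ if $u\in F$ and $\phi=0$ if $u\in F^\perp$. Apply Lemma~\ref{lem:chain} with $J=3$ and $\delta=1$, so that $K=7200$. By \eqref{eq:chain}, the resulting problem is in the stated class. Solving it determines $\phi$, which Alice announces with one more bit. Lemma~\ref{lem:vsp} gives the bound.

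\subsection{Proof of Theorem~\ref{thm:law}}\label{pf:law}
Write $\chi=2q/(2-q)$, so that $1/\chi=1/q-1/2$. Note that $\norm{x^*}\le\norm{x^*}_q\le1$.

\subsubsection{Part (a)}
Suppose that $q\le1$. Let $u=x^*-\mathrm{Top}_s(x^*)$. Its entries have magnitude at most $s^{-1/q}$, so $\norm u_1\le s^{1-1/q}$. Thus $x^*$ is $(s,s^{-1/\chi})$-compressible, and we take $s=\lceil(60/\eps)^\chi\rceil$.

Suppose that $q>1$. Let $u$ contain the entries of $x^*$ of magnitude greater than $\lambda=(\kappa s)^{-1/q}$, and let $v=x^*-u$. Then $\norm u_1\le\lambda^{1-q}$ and $\norm v\le\lambda^{1-q/2}$. Hence
\[
\norm u_1/\sqrt s+\sqrt\kappa\norm v\le2\sqrt\kappa\,(\kappa s)^{-1/\chi},
\]
and we take $s=\lceil(120\sqrt\kappa/\eps)^\chi/\kappa\rceil$.

If the chosen $s$ exceeds $p$, replace it by $p$. In all cases Assumption~\ref{as:x} holds and $\kappa s=O(M)$, so Theorem~\ref{thm:upper} applies.

\subsubsection{Part (b)}
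Take $s=\lfloor(6\eps)^{-\chi}\rfloor\ge1$. The minimizers in Theorem~\ref{thm:sparse}(a) satisfy $\norm{x^*}_q=6\eps s^{1/\chi}\le1$. Moreover, $\kappa s\le M\le p$ and $\kappa s=\Omega(M)$. That theorem gives the claim.

\subsubsection{Part (c)}
Here $M=(\sqrt\kappa/\eps)^\chi$. Fix an integer $k\ge2/\eta$. Let $J=2k+1$ and $\delta=2^{-5k-1}$, and let $K$ be as in Lemma~\ref{lem:chain}. Let $d$ be the largest power of two with
\begin{equation}\label{eq:d}
2kd\le\Big(\frac{\sqrt\kappa}{2K\eps}\Big)^{\chi}.
\end{equation}
For a sufficiently large $C\ge2K$, this $d$ exists, exceeds any prescribed constant, and is $\Omega(M)$.

Apply Lemma~\ref{lem:lift} to the problem of Lemma~\ref{lem:forr}, with $W=(kd)^{256}$. For $1\le l\le k$ and $1\le i\le d$, Alice holds a pointer $\alpha^l_i\in\{1,\dots,W\}$. Bob holds signs $\beta^l_{i,j}$, and $(Z_l)_{ii}=\beta^l_{i,\alpha^l_i}$. By the two lemmas, estimating $\phi$ with error less than $\delta/2$ requires
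\begin{equation}\label{eq:lb}
\Omega(d^{1-2/k})=\Omega(M^{1-\eta})
\end{equation}
bits.

We express $\phi$ as a chain. Alice's isometry $E_l:\RR^d\to\RR^{dW}$ sends basis vector $i$ to basis vector $(i,\alpha^l_i)$. Bob's matrix $B_l$ is diagonal with entries $\beta^l_{i,j}$. Then $Z_l=E_l^\top B_lE_l$, so $\phi$ is the value of the chain
\begin{gather*}
u=E_1u_0,\qquad M_{2l}=B_l\quad(1\le l\le k),\\
M_{2l+1}=E_{l+1}HE_l^\top\quad(1\le l<k),\qquad M_J=u_0^\top E_k^\top .
\end{gather*}
Its size is $2kdW+1\le(2kd)^{257}\le M^{257}\le p$. Consider the optimization problem constructed in Appendix~\ref{pf:chain}.

It remains to check that its minimizer lies in the $\ell_q$ ball. The matrix $P_l=E_lE_l^\top$ projects onto $d$ coordinates. It commutes with $B_l$ and satisfies $P_lE_l=E_l$. Apply $P_l$ to both $w_{2l-1}$ and $w_{2l}$, for every $l$. This replaces $\varrho_{2l-1}$ and $\varrho_{2l}$ by their projections under $P_l$, leaves $\varrho_J$ unchanged, and does not increase $\norm x$. It therefore does not increase $f$.

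By uniqueness, $x^*$ is fixed by this operation, so $(x_2^*,\dots,x_p^*)$ is $2kd$-sparse. From \eqref{eq:chain}, \eqref{eq:d} and H\"older's inequality,
\[
\norm{x^*}_q\le K\eps+(2kd)^{1/\chi}\frac{K\eps}{\sqrt\kappa}\le\frac12+\frac12=1 .
\]
The problem thus belongs to the stated class, and all its local functions are $\mu$-strongly convex. By Lemma~\ref{lem:chain}, solving it estimates $\phi$ with error less than $\delta/2$. The bound \eqref{eq:lb} completes the proof.

\end{document}
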